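# THE BREAKPOINTS OF A PARAMETRIC LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

Every subset of $\{1,\dots,N\}$ is exactly the set of breakpoints of a parametric linear program with $O(N^{1/3})$ variables, and almost every subset needs this order of variables. A finite set of rationals is the set of breakpoints of a program of polynomial encoding length if and only if its elements have polynomial length and a circuit of polynomial size decides whether it meets a given interval. In both results the slopes of the optimum value are left free.

*Key words:* Parametric Linear Program, Breakpoints, Inverse Problem, Extended Formulations, Computational Complexity.

## 1. Introduction

Let $A$ be a real $m\times p$ matrix of rank $m$, and let

$$f(\lambda)=\min\{cx : Ax=b+\lambda b^*,\ x\ge 0\}. \tag{1}$$

We assume throughout that the convex piecewise linear function $f$ is finite on an interval of positive length. A *breakpoint* of (1) is an interior point of that interval at which the slope of $f$ changes. The number $\phi$ of distinct slopes is one more than the number of breakpoints.

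Murty [13] proved that $\phi$ can be exponential in $p$. His example has $2n$ variables, and its breakpoints form the arithmetic progression $2,4,\dots,2^{n+1}-2$. Suppose that we strike out some terms of this progression. How many variables does a program need in order to break at the remaining terms and nowhere else? More generally, which sets are the breakpoints of a small program? For a finite set $S$, let $p(S)$ be the least $p$ for which some problem (1) has exactly $S$ as its set of breakpoints.

We have not found this question in the literature. The best general bound known to us comes from extended formulations. Kwan, Sauermann and Zhao [11] showed that a $K$-gon inscribed in a circle is a projection of a polytope with at most $24K^{1/2}$ facets. A parabola is projectively equivalent to a circle, so linear interpolation of $\lambda^2$ gives $p(S)=O(|S|^{1/2})$. This approach cannot go much further. Fiorini, Rothvoß and Tiwary [7] showed that the polygon with vertices $(s,s^2)$, $s\in S$, needs $\Omega((N/\log N)^{1/2})$ inequalities for some $S\subseteq\{1,\dots,N\}$.

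We show that with a free choice of slopes the correct order is $N^{1/3}$. More precisely, Theorem 1 determines the largest value of $p(S)$ over the $K$-element subsets of $\{1,\dots,N\}$, up to a constant factor, for all $K$ and $N$. Theorem 2 treats individual sets of rationals. Up to polynomial bounds, it identifies the least encoding length of a program for $S$ with the complexity of deciding whether $S$ meets an interval. It follows, for example, that the perfect matchings of a graph, read as binary numbers, are exactly the breakpoints of a program constructible in polynomial time. It also follows that Murty's $\phi$ expresses exactly the functions that count computation paths of nondeterministic polynomial time machines. All our programs have the triangular form of Murty's example.

Computations have been encoded in parametric programs before. Disser and Skutella [5] encode the partition problem in the course of a parametric flow. Following Hertrich and Loho [8], Kolman, Koreček and Tiwary [10] express efficiently computable support functions of rational polytopes as differences of two small linear programs. Their two programs may have additional breakpoints, which cancel in the difference. In a single program no such cancellation is available, and our main task is to compute without ever creating a breakpoint outside $S$.

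Logarithms are to base 2, and $y_+=\max\{0,y\}$. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 2. The class of problems

Let $M=(m_{ij})$ be a lower triangular matrix of order $n$ with unit diagonal. Our problems have $n$ constraints and $2n$ variables:

$$\begin{aligned}&\text{minimize}&& c_1z_1+\dots+c_nz_n,\\ &\text{subject to}&& w-Mz=b+\lambda b^*,\quad w\ge0,\quad z\ge0.\end{aligned}\tag{2}$$

In [13], every entry below the diagonal is 2. Put $\ell_i(\lambda,z)=-b_i-\lambda b_i^*-\sum_{j<i}m_{ij}z_j$. After $w$ is eliminated, the constraints read $z_i\ge \ell_i(\lambda,z)_+$. One feasible solution is therefore given recursively by

$$\zeta_i(\lambda)=\ell_i(\lambda,\zeta(\lambda))_+,\qquad i=1,\dots,n.$$

We call $\zeta_1,\dots,\zeta_n$ a *chain* of length $n$. Each of its *members* is the positive part of a linear combination of $1$, $\lambda$ and the earlier members. Every sequence of this kind arises from some $M,b,b^*$.

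The first lemma belongs to the theory of complementarity problems solvable by one linear program [12]. Its rapidly decreasing weights are familiar from deformed products [2].

**Lemma 1.** *Let $\Gamma\ge1$ be an integer with $|m_{ij}|\le\Gamma$ for all $j<i$, and let $c_i=(3\Gamma+1)^{n-i}$. Then the breakpoints of (2) are exactly the points at which some $\zeta_i$ changes slope.*

**Proof.** Write $\|v\|=\sum_i c_i|v_i|$. Fix $\lambda$ and a feasible $z$. Put $d=z-\zeta(\lambda)$ and $e_i=z_i-\ell_i(\lambda,z)_+\ge0$. Then $|d_i-e_i|\le\Gamma\sum_{j<i}|d_j|$. Since $\sum_{i>j}c_i\le c_j/(3\Gamma)$, we get $\|d-e\|\le\|d\|/3$. Hence

$$cd\ \ge\ \|e\|-\|d-e\|\ \ge\ \|d\|-2\|d-e\|\ \ge\ \|d\|/3 .$$

So $\zeta(\lambda)$ is the unique optimum solution.

If $\zeta$ is affine on an interval, so is $f=c\zeta$. Conversely, suppose that $f$ is affine on $[\lambda_1,\lambda_2]$. The linear interpolant of $\zeta(\lambda_1)$ and $\zeta(\lambda_2)$ is then feasible and optimal throughout this interval, and by uniqueness it equals $\zeta$. ∎

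Let $S$ have at least two points, and let $J=[s_{\min},s_{\max}]$ be its convex hull. From now on we regard functions as defined on $J$. Let $\mathcal L(S)$ be the space of continuous functions that are affine between consecutive points of $S$.

An *$S$-chain* is a chain whose members all lie in $\mathcal L(S)$. It *produces* every linear combination of $1$, $\lambda$ and its members. Two $S$-chains can be concatenated. If $g$ is produced and $g_+\in\mathcal L(S)$, then $g_+$ can be appended as a member. If $T\subseteq S$ contains both ends of $J$, every $T$-chain is an $S$-chain.

**Lemma 2.** *Suppose that, for each $s\in S$ interior to $J$, a given $S$-chain of length $n$ produces a function that changes slope at $s$. Then $S$ is the set of breakpoints of a problem (2) with $2n+4$ variables.*

**Proof.** Place $(\lambda-s_{\min})_+$ and $(\lambda-s_{\max})_+$ at the head of the chain. In the other members, replace $\lambda$ by $s_{\min}+(\lambda-s_{\min})_+-(\lambda-s_{\max})_+$. These members are unchanged on $J$ and become constant on each side of $J$. Now apply Lemma 1. ∎

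## 3. The insertion of breakpoints

Let $T\subseteq S$ contain both ends of $J$. The closed intervals between consecutive points of $T$ are its *cells*. Number them from left to right, and divide them into three *classes* according to their numbers modulo 3.

Fix a class, and suppose that an affine function $\psi_I$ is given for each cell $I$ in it. Let $\langle\psi\rangle$ be the function in $\mathcal L(T)$ that equals $\psi_I$ on each such $I$ and vanishes at the remaining points of $T$. It depends linearly on the $\psi_I$. A cell outside the class has at least one end at which $\langle\psi\rangle$ vanishes, so $\langle\psi\rangle$ does not change sign on that cell.

Two facts follow by inspection of each cell. First, for constants $y_I$,

$$\langle y\rangle_+=\langle y_+\rangle. \tag{3}$$

Second, for $\mu_I\ge0$ and $s_I\in S\cap I$,

$$\langle \mu_I(\lambda-s_I)\rangle_+-\sum_I\mu_I(\lambda-s_I)_+\ \in\ \mathcal L(T). \tag{4}$$

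By (3), one member performs a step of a calculation in all cells of the class at once, and creates no breakpoint outside $T$. By (4), one member inserts a chosen breakpoint in each of these cells.

The next lemma is essentially the representation of splines given by Daubechies, DeVore, Foucart, Hanin and Petrova [4]. A proof by slope jumps appears in [14]. We include the argument because we need to know where the intermediate functions break.

**Lemma 3.** *Every $g\in\mathcal L(S)$ is produced by an $S$-chain of length $O(|S|^{1/2})$.*

**Proof.** Let $q=\lceil |S|^{1/2}\rceil$, and let $T$ consist of the ends of $J$ and every $q$th point of $S$. The $O(q)$ members $(\lambda-t)_+$, $t\in T$, produce all of $\mathcal L(T)$.

Up to an element of $\mathcal L(T)$, the function $g$ equals $\sum_{s\in S\setminus T}\mu_s(\lambda-s)_+$, where $\mu_s$ is its change of slope at $s$. Group the terms by the class of the cell containing $s$, the position of $s$ within that cell, and the sign of $\mu_s$. There are at most $6q$ groups, and each has at most one term per cell. By (4), each group is produced with one further member, which lies in $\mathcal L(S)$. ∎

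For integer points we can do better, by storing many of them in the digits of one number. The extraction of digits by piecewise linear operations goes back at least to Bartlett, Maiorov and Meir [3]. In its usual form it creates unwanted breakpoints, which (3) allows us to avoid. Put

$$\Psi(K)=\min\{K^{1/2},\ (K\log(4N/K))^{1/3}\}.$$

This function is nondecreasing for $1\le K\le N$.

**Lemma 4.** *Let $S\subseteq\{1,\dots,N\}$ have $K\ge2$ points. Then $g_S=\sum_{s\in S}(\lambda-s)_+$ is produced by an $S$-chain of length $O(\Psi(K))$.*

**Proof.** Let $G=\lceil N/K\rceil$ and $\nu=\lceil\log(G+1)\rceil\le2\log(4N/K)$. Lemma 3 gives the bound $O(K^{1/2})$, so it remains to obtain $O((K\nu)^{1/3})$. If $\nu^2>K$, the first bound implies the second. Assume therefore that $\nu^2\le K$, and put $h=\lceil(K/\nu^2)^{1/3}\rceil$.

Let $S'$ consist of $S$ and the multiples of $G$ in $J$. It has at most $2K$ points, and consecutive points differ by at most $G$. Cut $S'$ into groups of $h$ consecutive points, the last group possibly being shorter. Let $T$ consist of the first and last points of $S$ in each group that meets $S$. Then $T$ contains the ends of $J$, and

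$$|T|\le2\lceil 2K/h\rceil=O((K\nu)^{2/3}).$$

Suppose that a cell $I=[a,a']$ of $T$ has a point of $S$ in its interior. Then $a$ and $a'$ belong to the same group, so fewer than $h$ points of $S'$ are interior to $I$. Write these points as $a+\gamma_1,\ a+\gamma_1+\gamma_2,\dots$. Let $\varepsilon_j=1$ if the $j$th of them belongs to $S$, and let $\varepsilon_j=0$ otherwise. Pad both sequences with zeros to length $h$. For every other cell, let all $\gamma_j$ and $\varepsilon_j$ be zero.

Each $\gamma_j$ fits in $\nu$ binary digits. Let $X_I$ be the integer whose $h(\nu+1)$ digits list the $\gamma_j$ and $\varepsilon_j$ of the cell $I$.

Fix a class. By Lemma 3 applied to $T$, a $T$-chain of length $O(|T|^{1/2})$ produces $\langle1\rangle$, $\langle\lambda-a\rangle$ and $\langle X\rangle$. For an integer $0\le X<2^{k+1}$, the digit of weight $2^k$ is

$$(X-2^k+1)_+-(X-2^k)_+ .$$

Replace $X$ by $\langle X\rangle$ in this formula, and replace each constant by the corresponding multiple of $\langle1\rangle$. By (3), two members in $\mathcal L(T)$ produce the leading digit in every cell of the class. Subtract its contribution from $\langle X\rangle$ and repeat. After $2h(\nu+1)$ members, all $\langle\gamma_j\rangle$ and $\langle\varepsilon_j\rangle$ are produced.

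By (3) again, $h$ further members produce the functions $\langle d_j\rangle$, where

$$d_j=(\gamma_1+\dots+\gamma_j-N(1-\varepsilon_j))_+ .$$

If $\varepsilon_j=0$, then $a+d_j=a$. The numbers $a+d_j$ with $\varepsilon_j=1$ are the points of $S$ interior to $I$, each occurring once.

Finally, append $(\langle\lambda-a\rangle-\langle d_j\rangle)_+$ for $j=1,\dots,h$. By (4), these members lie in $\mathcal L(S)$, and their sum over all $j$ and all three classes differs from $g_S$ by an element of $\mathcal L(T)$. One more application of Lemma 3 produces this element. The total length is $O(|T|^{1/2}+h\nu)=O((K\nu)^{1/3})$. ∎

## 4. The sequence of subdivisions

We now prepare for sets that are too large to be listed. A rational has *height at most $r$* if it equals $u/v$ for integers $|u|<2^r$ and $1\le v\le2^r$. Two distinct such numbers differ by at least $\delta=2^{-2r}$. Let $S$ be a set of at least two such numbers.

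We attach intervals $I_\omega$ to certain binary words $\omega$, starting with $I_\emptyset=J$. Suppose that $I_\omega=[a,a']$ has points of $S$ in its interior, and let $s^-$ and $s^+$ be the least and greatest of them. Let $s_\omega$ be the least point of $S$ that is at least $(s^-+s^+)/2$. Put

$$I_{\omega0}=[a,s_\omega],\qquad I_{\omega1}=[s_\omega,a'].$$

The spread $s^+-s^-$ starts below $2^{r+1}$ and is at least halved at each step. Thus an interval at depth $3r+1$ has at most one point of $S$ in its interior. Consequently every point of $S$ interior to $J$ equals $s_\omega$ for a word of length at most $3r+1$.

When $s_\omega$ is defined, let $\alpha=\alpha(\omega)$ and $\beta=\beta(\omega)$ be the coprime positive integers with

$$\alpha/\beta=(s_\omega-a)/(a'-s_\omega).$$

They have $O(r)$ digits. For all other words put $\alpha=\beta=0$. Define functions on $J$ by $P_\emptyset=s_{\max}-\lambda$, $Q_\emptyset=\lambda-s_{\min}$, and

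$$\begin{aligned}P_{\omega0}&=\beta\,(\alpha P_\omega-\beta Q_\omega)_+,\\ Q_{\omega0}=P_{\omega1}&=(\alpha+\beta)\min\{\alpha P_\omega,\beta Q_\omega\},\\ Q_{\omega1}&=\alpha\,(\beta Q_\omega-\alpha P_\omega)_+ .\end{aligned}\tag{5}$$

All these functions are nonnegative, and $P_\omega=Q_\omega=0$ when $I_\omega$ is undefined. The *type* of a word is its longest constant suffix. There are $2k$ types among the words of length $k\ge1$.

**Lemma 5.**

(i) *If $I_\omega=[a,a']$, then $P_\omega,Q_\omega\in\mathcal L(S)$. Moreover $P_\omega=0$ for $\lambda\ge a'$, and $Q_\omega=0$ for $\lambda\le a$. On $I_\omega$ we have $P_\omega=\sigma(a'-\lambda)$ and $Q_\omega=\sigma(\lambda-a)$, with a common constant $\sigma>0$.*

(ii) *If $\omega\ne\omega'$ have the same length and type, then $P_\omega+Q_\omega$ and $P_{\omega'}+Q_{\omega'}$ are nowhere both positive.*

**Proof.** Statement (i) holds for the empty word. Assume it for $\omega$, and let $s=s_\omega$ be defined. On $I_\omega$,

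$$\alpha P_\omega-\beta Q_\omega=\sigma(\alpha+\beta)(s-\lambda).$$

The left side is nonnegative for $\lambda\le a$ and nonpositive for $\lambda\ge a'$. So it changes sign only at $s$, and the functions in (5) lie in $\mathcal L(S)$. Substitution in (5) gives the remaining assertions, with the constant $\sigma\beta(\alpha+\beta)$ for $\omega0$ and $\sigma\alpha(\alpha+\beta)$ for $\omega1$.

For (ii), observe from (5) that both functions of $\omega0$ vanish wherever $P_\omega$ does. Likewise, both functions of $\omega1$ vanish wherever $Q_\omega$ does. By (i), the function $Q_{\eta0}=P_{\eta1}$ vanishes outside the interior of $I_\eta$. Hence so do both functions of any word $\eta10^j$ or $\eta01^j$ with $j\ge1$.

Two distinct words of equal length and type have the same one of these two forms, with the same $j$ and with distinct prefixes $\eta,\eta'$ of equal length. If $I_\eta$ and $I_{\eta'}$ are both defined, their interiors are disjoint. Otherwise one of the two sums in (ii) is identically zero. ∎

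## 5. A numerical example

We illustrate the method of Lemma 4 on $S=\{0,1,\dots,10\}\setminus\{2,7\}$. Take $T=\{0,4,5,6,10\}$ and the class consisting of the cells $[0,4]$ and $[6,10]$. All integers can serve as candidate points here, so only the digits $\varepsilon_1\varepsilon_2\varepsilon_3$ need to be stored. They are $101$ in the first cell and $011$ in the second, giving $X=5$ and $X=3$. Table 1 lists the resulting functions, all of which lie in $\mathcal L(T)$.

**Table 1.** Values at the points of $T$

| Function | 0 | 4 | 5 | 6 | 10 | Changes sign at |
|---|---|---|---|---|---|---|
| $\langle1\rangle$ | 1 | 1 | 0 | 1 | 1 | |
| $\langle\lambda-a\rangle$ | 0 | 4 | 0 | 0 | 4 | |
| $\langle X\rangle$ | 5 | 5 | 0 | 3 | 3 | |
| $\langle\varepsilon_1\rangle$ | 1 | 1 | 0 | 0 | 0 | |
| $\langle\varepsilon_2\rangle$ | 0 | 0 | 0 | 1 | 1 | |
| $\langle\varepsilon_3\rangle$ | 1 | 1 | 0 | 1 | 1 | |
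| $\langle\lambda-a-\varepsilon_1\rangle$ | −1 | 3 | 0 | 0 | 4 | 1 |
| $\langle\lambda-a-2\varepsilon_2\rangle$ | 0 | 4 | 0 | −2 | 2 | 8 |
| $\langle\lambda-a-3\varepsilon_3\rangle$ | −3 | 1 | 0 | −3 | 1 | 3, 9 |

The positive parts of the last three functions supply exactly the points of $S\setminus T$. The use of $\langle1\rangle$ in place of the constant 1 is essential. For instance, $(\langle X\rangle-4)_+$ would create a breakpoint at $4.2$.

## 6. The main results

**Theorem 1.** *Let $1\le K\le N$, and put*

$$D=\min\{K,N-K\},\qquad H=\log\binom NK,\qquad F=\log(K+1)+\min\{D^{1/2},H^{1/3}\}.$$

(i) *Every $K$-element subset of $\{1,\dots,N\}$ is the set of breakpoints of a problem (2) with rational data and $O(F)$ variables.*

(ii) *Some $K$-element subset $S$ has $p(S)=\Omega(F)$, even though arbitrary real data are allowed in (1).*

(iii) *Every $S\subseteq\{1,\dots,N\}$ has $p(S)=O(N^{1/3})$. For large $N$, all but at most $2^{N/2}$ of these sets have $p(S)=\Omega(N^{1/3})$.*

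**Proof.** (i) If $S=\{s\}$, use the single member $(\lambda-s)_+$. Let $K\ge2$, and split $S$ into maximal runs $\{a,\dots,a'\}$ of consecutive integers. There are at most $D+1$ runs. Put

$$u(\lambda)=\sum_{\text{runs}}\big((\lambda-a)_+-(\lambda-a')_+\big).$$

If $D=0$, then $u=\lambda-1$ on $J$, and no members are needed to produce it.

Suppose that $D\ge1$. Let $S_1$ consist of the left ends of the runs and $S_2$ of the right ends, with both ends of $J$ added to each set. Each has at most $D+2\le3D$ points. By Lemma 4, an $S$-chain of length $O(\Psi(D))$ produces $g_{S_1}$ and $g_{S_2}$. It also produces $u$, which differs from $g_{S_1}-g_{S_2}$ by an affine function on $J$. Since $D\le N/2$,

$$H\ge D\log(N/D)\ge\tfrac13D\log(4N/D). \tag{6}$$

Hence $\Psi(D)=O(\min\{D^{1/2},H^{1/3}\})$.

We now apply the repeated folding that underlies Murty's example, with $u$ in place of the parameter. Let $k=\lceil\log K\rceil$, so that $0\le u\le2^k$. Put

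$$y_0=u,\qquad y_i=|y_{i-1}-2^{k-i}|\quad(i=1,\dots,k).$$

Each step takes one member, because $|y|=2y_+-y$. By induction, $y_i$ as a function of $u$ takes the values $2^{k-i}$ and $0$ alternately at the multiples of $2^{k-i}$, and is affine between them.

Between consecutive points of $S$, the function $u$ is either constant or moves affinely from one integer to the next. So the new members lie in $\mathcal L(S)$. The function $y_k$ changes slope at every integer interior to a run. Every other point of $S$ interior to $J$ is a breakpoint of $g_{S_1}$ or $g_{S_2}$. All coefficients used are rational, and Lemma 2 proves (i).

(ii) We count sign patterns, as Hrubeš and Talebanfard [9] do for polytopes separating subsets of the cube. We use Warren's theorem [17] in the form given in [1]: if $t\ge v$, then $t$ real polynomials of degree at most $d$ in $v$ variables take at most $(8edt/v)^v$ sign patterns in $\{-,0,+\}^t$.

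Fix $m\le p$, and regard the at most $4p^2$ entries of $A,b,b^*,c$ as variables. The interval on which $f$ is finite is the union of the optimality intervals of the bases. Thus $s$ is a breakpoint if and only if there are bases $B,B'$ with the following properties:

- $B$ is optimal on $[s-\epsilon,s]$ and $B'$ is optimal on $[s,s+\epsilon]$, for some $\epsilon>0$;
- the slopes $c_BA_B^{-1}b^*$ and $c_{B'}A_{B'}^{-1}b^*$ differ.

For all $s\in\{1,\dots,N\}$, these conditions are decided by the signs of the determinants $\det A_B$, the relative costs, the entries of $A_B^{-1}(b+sb^*)$ and $A_B^{-1}b^*$, and the differences of slopes. By Cramer's rule, they are therefore decided by the signs of $N2^{O(p)}$ polynomials of degree at most $2p+1$. Apply Warren's theorem and sum over the possible orders of $A$. For an absolute constant $\kappa$, we obtain

$$\#\{S\subseteq\{1,\dots,N\}:p(S)\le p\}\ \le\ 2^{\kappa p^2(p+\log N)}. \tag{7}$$

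Let $p$ be the largest value of $p(S)$ over the $K$-element subsets. Distinct slopes require distinct bases, so $2^p\ge K+1$. This settles the case $D=0$. For $D\ge1$, (7) also gives $\kappa p^2(p+\log N)\ge H$.

If $p\ge\log N$, it follows that $p=\Omega(H^{1/3})$. Otherwise $p^2\ge H/(2\kappa\log N)$, and there are two cases.

- If $D\le N^{1/2}$, then (6) gives $H\ge\frac12D\log N$, so $p=\Omega(D^{1/2})$.
- If $D>N^{1/2}$, then (6) gives $H>N^{1/2}$. Hence $\log N=O(H^{1/3})$, and again $p=\Omega(H^{1/3})$.

Together with $p\ge\log(K+1)$, this proves (ii).

(iii) The empty set needs one variable. For other sets the upper bound follows from (i), since $H\le N$. The lower bound follows from (7), with $p$ a sufficiently small multiple of $N^{1/3}$. ∎

We turn to individual sets. Let $S$ be a set of rationals of height at most $r$, and let $\delta=2^{-2r}$. The *interval test* of $S$ is the Boolean function that takes integers $k,k'$ with $|k|,|k'|\le2^{3r}$, written in binary, and reports whether $S$ meets $[k\delta,k'\delta)$.

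**Theorem 2.**

(i) *Given $r$ and a Boolean circuit for the interval test of a set $S$ of rationals of height at most $r$, one can construct a problem (2) with rational data whose set of breakpoints is $S$. The time required is polynomial in $r$ and the size of the circuit.*

(ii) *Conversely, given a problem (1) with rational data, one can construct in polynomial time a circuit for the interval test of its set of breakpoints, with a height bound $r$ polynomial in the encoding length.*

**Proof.** (i) An interval $[k\delta,(k+1)\delta)$ contains at most one fraction with denominator at most $2^r$. Continued fractions find it in polynomial time [16, Section 6.1]. Binary search with the interval test therefore finds the nearest point of $S$ on either side of a given rational, with or without equality allowed. In particular, we can recognize the case $|S|\le1$, which is trivial.

Otherwise we can find $J$, and compute $\alpha(\omega)$ and $\beta(\omega)$ from $\omega$ by following the subdivisions of Section 4. For each word length up to $3r+1$, a circuit for this computation can be constructed in polynomial time.

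Call the set of all words of a given length and type a *family*. For a family $W$ and a function $y$ on it, write

$$P_W[y]=\sum_{\omega\in W}y(\omega)P_\omega,\qquad Q_W[y]=\sum_{\omega\in W}y(\omega)Q_\omega .$$

These functions lie in $\mathcal L(S)$. Let $\omega_i$ denote the $i$th letter of $\omega$. We build an $S$-chain in stages $k=0,\dots,3r+2$.

*Induction hypothesis:* After stage $k$, the functions $P_W[y]$ and $Q_W[y]$ are members of the chain, for every family $W$ of words of length $k$ and every $y\in\{1,\omega_1,\dots,\omega_k\}$.

Stage 0 consists of $P_\emptyset$ and $Q_\emptyset$. Assume the hypothesis for $k$, and fix $W$. By Lemma 5(ii), at each $\lambda$ at most one word of $W$ contributes to these sums. So, for functions $y,y'$ with values in $\{0,1\}$,

$$P_W[1-y]=(P_W[1]-P_W[y])_+,\qquad P_W[yy']=(P_W[y]+P_W[y']-P_W[1])_+,$$

and the same identities hold for $Q_W$. Thus a circuit of NOT and AND gates with input $\omega$ is simulated by one member per gate, and each of these members lies in $\mathcal L(S)$. (Bits multiplied by a common variable scale are also used in [10, Lemma 3.2].)

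Let $y\in\{1,\omega_1,\dots,\omega_k\}$. Simulate circuits for the binary digits of $y\alpha^2$, $y\alpha\beta$ and $y\beta^2$, and add the digits with their weights. This produces $P_W[\,\cdot\,]$ and $Q_W[\,\cdot\,]$ for each of these three functions. By (5) and Lemma 5(ii),

$$\begin{aligned}\sum_{\omega\in W}yP_{\omega0}&=\big(P_W[y\alpha\beta]-Q_W[y\beta^2]\big)_+,\\ \sum_{\omega\in W}yQ_{\omega0}=\sum_{\omega\in W}yP_{\omega1}&=\min\big\{P_W[y\alpha(\alpha+\beta)],\ Q_W[y\beta(\alpha+\beta)]\big\},\\ \sum_{\omega\in W}yQ_{\omega1}&=\big(Q_W[y\alpha\beta]-P_W[y\alpha^2]\big)_+ .\end{aligned}\tag{8}$$

The left sides lie in $\mathcal L(S)$ by Lemma 5(i). Since $\min\{g,g'\}=g-(g-g')_+$, each line is produced with one further member, which also lies in $\mathcal L(S)$.

The type of $\omega$ determines the types of $\omega0$ and $\omega1$. Hence each family of words of length $k+1$ is a disjoint union of sets $\{\omega0:\omega\in W\}$, or of sets $\{\omega1:\omega\in W\}$. In particular, the last letter is constant on it. Every function required at stage $k+1$ is therefore zero or a sum of functions in (8). It is nonnegative, so it can be appended as a member. This completes the induction.

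There are $O(r)$ stages, each with $O(r)$ families and $O(r)$ choices of $y$. So the chain has polynomial length and is constructed in polynomial time. Apart from $s_{\min}$ and $s_{\max}$, its coefficients are integers with $O(r)$ digits.

Finally, let $s\in S$ be interior to $J$. Write $s=s_\omega$, and let $W$ be the family of $\omega$. Near $s$, the middle line of (8) with $y=1$ equals $Q_{\omega0}$. The slope of this function changes from positive to negative at $s$. Lemma 2 now gives the required problem, and the costs supplied by Lemma 1 have polynomial length.

(ii) Scale the constraints to have integer data. Every breakpoint is an end of the optimality interval of a basis. Up to sign, it is therefore a quotient of two subdeterminants of $(A,b,b^*)$. This gives a polynomial height bound $r$.

A number of height at most $r$ that is less than $k\delta$ is at most $k\delta-2^{-3r}$. So the interval test asks whether there is a breakpoint in the open interval $(k\delta-2^{-3r},\,k'\delta)$.

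Since $f$ is finite somewhere, it is finite exactly where (1) is feasible. Two linear programs therefore find the part $[\lambda_1,\lambda_2]$ of the corresponding closed interval on which $f$ is finite. By convexity, the answer is yes if and only if this part has positive length and

$$2f\big((\lambda_1+\lambda_2)/2\big)<f(\lambda_1)+f(\lambda_2).$$

Linear programs are solvable in polynomial time [16], and the resulting algorithm can be converted into a circuit in polynomial time. ∎

**Corollary 1.** *Each of the following sets is the set of breakpoints of a problem (2) constructible in time polynomial in $k$:*

(a) *the fractions in $[0,1]$ with denominator at most $2^k$;*

(b) *the incidence vectors of the perfect matchings of a given graph on $k$ vertices, read as binary integers.*

**Proof.** By Theorem 2, it suffices to perform the interval tests in polynomial time. For (a), continued fractions find the least denominator of a fraction in a given interval. For (b), an interval of integers is a union of polynomially many blocks, each obtained by fixing some leading digits. A block prescribes that certain edges be used and certain others be avoided. Edmonds' algorithm [6] decides whether such a perfect matching exists. ∎

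**Corollary 2.** *For a function $\Phi$ from binary strings to positive integers, the following are equivalent.*

(a) *$\Phi(\xi)$ is the number $\phi$ of slopes of a rational problem (1) constructed from $\xi$ in polynomial time.*

(b) *$\Phi(\xi)$ is the total number of computation paths of some nondeterministic polynomial time machine on input $\xi$.*

*Thus $\phi-1$ is complete, under reductions that preserve the value, for the class* TotP *of path counts diminished by one* [15].

**Proof.** Assume (b). We may suppose that every branching is binary. Encode each path by its sequence of choices, padded on the right with zeros to a common polynomial length. Distinct paths have distinct codes, and one of the codes is 0. Simulation of the machine decides whether some code has a given prefix. As in Corollary 1(b), the nonzero codes then have a polynomial time interval test. Theorem 2(i) makes them the breakpoints of a problem with $\phi=\Phi(\xi)$.

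Assume (a). If the problem has no breakpoints, the machine halts. Otherwise it branches into one halting path and a bisection search of $[-2^r,2^r)$. The search uses Theorem 2(ii) to enter only halves that contain a breakpoint, and it branches when both halves do. It halts at intervals of length $\delta$. There is one search path for each breakpoint, so there are $\phi$ paths in all. ∎

**Note.** The dual of (2) has the same optimum value, and its parameter occurs in the objective. So the constructions also give parametric cost programs, with $n$ variables and $2n$ inequalities, that have the prescribed breakpoints.

The results control the breakpoints only. They do not prescribe the slopes, and the lower bound of [7] shows that Theorem 1(iii) would fail if they did. Unlike Murty's examples, our problems are in general primal degenerate, so the parametric simplex algorithm may make several pivot steps at one value of $\lambda$. We do not know whether $O(N^{1/3})$ variables suffice when exactly one pivot step per breakpoint is required.

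## References

[1] N. Alon, "Tools from higher algebra", in: *Handbook of combinatorics* (Elsevier, Amsterdam, 1995).

[2] N. Amenta and G.M. Ziegler, "Deformed products and maximal shadows of polytopes", *Contemporary Mathematics* 223 (1999) 57–90.

[3] P.L. Bartlett, V. Maiorov and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks", *Neural Computation* 10 (1998) 2159–2173.

[4] I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova, "Nonlinear approximation and (deep) ReLU networks", arXiv:1905.02199.

[5] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty", *ACM Transactions on Algorithms* 15 (2019).

[6] J. Edmonds, "Paths, trees, and flowers", *Canadian Journal of Mathematics* 17 (1965) 449–467.

[7] S. Fiorini, T. Rothvoß and H.R. Tiwary, "Extended formulations for polygons", *Discrete and Computational Geometry* 48 (2012) 658–668.

[8] C. Hertrich and G. Loho, "Neural networks and (virtual) extended formulations", arXiv:2411.03006.

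[9] P. Hrubeš and N. Talebanfard, "On the extension complexity of polytopes separating subsets of the Boolean cube", arXiv:2105.11996.

[10] P. Kolman, M. Koreček and H.R. Tiwary, "Virtual extended formulations from efficient optimization", arXiv:2612.21167.

[11] M. Kwan, L. Sauermann and Y. Zhao, "Extension complexity of low-dimensional polytopes", arXiv:2006.08836.

[12] O.L. Mangasarian, "Linear complementarity problems solvable by a single linear program", *Mathematical Programming* 10 (1976) 263–270.

[13] K.G. Murty, "Computational complexity of parametric linear programming", *Mathematical Programming* 19 (1980) 213–219.

[14] T. Nagler, "Optimal approximation of smooth functions by ReLU neural networks", arXiv:2610.22693.

[15] A. Pagourtzis and S. Zachos, "The complexity of counting functions with easy decision version", *Lecture Notes in Computer Science* 4162 (2006) 741–752.

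[16] A. Schrijver, *Theory of linear and integer programming* (Wiley, Chichester, 1986).

[17] H.E. Warren, "Lower bounds for approximation by nonlinear manifolds", *Transactions of the American Mathematical Society* 133 (1968) 167–178.
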